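# The Cost of Service Deadlines in Joint Channel Probing and Proportional Fair Scheduling with Homogeneous Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proportional fair scheduler that pays a fraction $\beta$ of a slot for each channel probe guarantees fairness only in the long run. This paper studies the cost of requiring that each of $K$ users be served in every window of $K+s$ slots. The rates are assumed independent and identically distributed up to scale. Let $1/m$ be the probability that a rate exceeds the first stopping threshold of the optimal unconstrained scheme. For every rate distribution and $\beta<1/2$, a simple scheme meets the deadline and keeps a fraction $1-(1-1/m)^s$ of the optimal scheduling gain, whatever $K$ is. For distributions in the Gumbel domain of attraction, such as the exponential, we prove a converse for all schemes and match it as $K,s,m\to\infty$ at arbitrary relative speeds. The best gain equals that of a genie-aided scheduler with $(1+o(1))N$ users, where $N$ is given by an explicit minimization in two variables. In this limit the deadline leaves $N$ unchanged if and only if $s/\min(K,m)\to\infty$. When $K\gg m$, the fraction of $N$ that must be lost behaves as $e^{-s/m}$ for large $s/m$.

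## I. Introduction

An opportunistic scheduler gains throughput by letting users wait for good channel states. Zhou, Fan and Guo [1] studied proportional fair (PF) scheduling when each channel must be probed at the cost of a fraction $\beta$ of the slot. For rates that are identically distributed up to scale, they obtained an optimal threshold scheme and its scheduling gain, and showed that each of the $K$ users receives a share $1/K$ of the slots. The underlying stopping problem was also studied by Chaporkar and Proutiere [2].

These guarantees concern long-run averages. A simulation in [1, Sec. V] suggests that the scheme is also fair over short windows, but no bound on the time between services is given. No window shorter than $K$ slots is possible, and a window of exactly $K$ slots forces round robin. Two questions follow: 1) how much slack beyond $K$ slots must any scheme have in order to keep the gain of [1]? and 2) what is the best gain for a given slack?

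Earlier work on short-term fairness treats channel information as free. Sharif and Hassibi [3] showed that the greedy scheduler needs about $K\ln K$ slots to reach every user. Kulkarni and Rosenberg [4] formulated scheduling with fairness windows. Shahsavari, Shirani and Erkip [5] proved that, for a fixed set of users, the long-run optimum is approached as the window grows. Li, Li and Eryilmaz [6] used the time since the last service as a weight and obtained regularity within a constant factor of a lower bound. Closest to our setting, Bayesteh, Ansari Sadrabadi and Khandani [7] showed that a hard delay limit is compatible with asymptotically maximal throughput as $K\to\infty$. We charge for probes, and we work on the finer scale at which the deadline does have a cost. To our knowledge, this cost has not been determined before.

The paper is organized as follows.

- Section II gives the model.
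- Section III shows, for every rate distribution, that a slack independent of $K$ keeps any prescribed fraction (below one) of the gain.
- Section IV contains the main result, which is the asymptotically exact gain for distributions in the Gumbel domain. The converse covers all adaptive and randomized schemes.
- Section V derives the lower bound on the slack and compares with other schemes.

The proofs use several known ideas: Weitzman's search rule [8], its analysis through capped values by Kleinberg, Waggoner and Weyl [9], Lagrangian decoupling in the spirit of Whittle [10], and quotas analyzed with Wald's identity as in [5].

## II. The Network Model

We use the model of [1], including its homogeneous rate assumption.

*(A1)* The rate of user $i$ in a slot is $r_iX_i$, where $r_i>0$. The variables $X_i$ are nonnegative with unit mean, and are i.i.d. over users and slots with a known distribution function $F$.

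In each slot the scheduler probes $J\le1/\beta$ users one at a time and serves one of them. If this is user $i$, it receives $(1-J\beta)r_iX_i$. Decisions may be randomized and may depend on the whole past. We assume $0\le\beta<1/2$.

Let $T_i$ be the lower limit of the expected time-average throughput of user $i$. The *gain* of a scheme is $K\prod_i(T_i/r_i)^{1/K}$. It is an increasing function of the PF utility $\sum_i\ln T_i$, and it equals the scheduling gain of [1] when the ratios $T_i/r_i$ coincide.

A scheme has *slack* $s$ if, almost surely, every user is served in every $K+s$ consecutive slots. Let $G(K,s,\beta)$ be the supremum of the gain over such schemes. The value $s=\infty$ means that there is no constraint.

A subscript $*$ will denote the served user. By the inequality of arithmetic and geometric means, the gain is at most the lower limit of the time average of $\mathbb E[(1-J\beta)X_*]$. Equality holds after one uniformly random relabeling of the users. Hence it suffices to maximize this time average.

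For $s=\infty$ the slots decouple. The optimal rule [1, Sec. III] stops after $j$ probes if the best value seen is at least $v_j$, where $v_1\ge v_2\ge\cdots$, and serves the best user. For $K\ge2$ its first threshold is the root $v$ below, and we use $v$ to define $m$:
$$\beta v=(1-2\beta)\,\mathbb E(X-v)^+,\qquad 1/m=\Pr\{X>v\}.\tag{1}$$
For $\beta=0$ put $m=\infty$. For exponential rates, $m\ln m=1/\beta-2$.

Both of our schemes keep the users in a queue. The served user goes to the back, and the users who were behind it advance by one position. We say that the users ahead of it are *overtaken*.

## III. Deadlines with Arbitrary Channel Statistics

### A. The Algorithm

> **Algorithm 1.** In each slot:
> 1. If the user at the front has been overtaken $s$ times since its last service (or since the start), probe and serve it.
> 2. Otherwise apply the thresholds $v_j$, probing in queue order from the front.

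### B. The Scheduling Gain

**Theorem 1.** *Assume (A1). Algorithm 1 has slack $s$, and*
$$G(K,s,\beta)\ge\big[1-(1-1/m)^s\big]\,G(K,\infty,\beta).$$

*Proof.* Whenever a user is overtaken, so is every user ahead of it. The front user therefore has the largest count, and no count exceeds $s$. Between two services a user advances at most $K-1$ times and is overtaken at most $s$ times. Thus the services are at most $K+s$ slots apart.

In step 2, a probed user with $X>v$ is served at once. An overtaken user has therefore been probed and has shown $X\le v$. Whether a user is probed is independent of its current rate. So each waiting period ends in step 1 with conditional probability at most $(1-1/m)^s$.

At most $K+\tau$ waiting periods begin by slot $\tau$. Hence the long-run expected fraction of slots that use step 1 is at most $(1-1/m)^s$. Every other slot earns $G(K,\infty,\beta)$ in expectation. ∎

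## IV. The Exact Asymptotic Cost of Deadlines

### A. The Scheduling Gain

Let $U$ be the left-continuous inverse of $1/(1-F)$. We now assume that $F$ is in the Gumbel domain of attraction.

*(A2)* There is a positive function $\alpha$ such that $(U(xt)-U(t))/\alpha(t)\to\ln x$ as $t\to\infty$, for all $x>0$.

This holds for the exponential rates simulated in [1], with $U=\ln$ and $\alpha=1$. It also holds for the normalized Shannon rate of a Rayleigh channel at any fixed SNR.

Let $M(x)$ be the expected maximum of $\lfloor x\rfloor$ copies of $X$. This is the gain of genie-aided PF scheduling with $\lfloor x\rfloor$ users. Let $\gamma$ be Euler's constant.

For $a,\theta,c\ge0$ and $0<p<1$, let $z(p)$ be the unique positive root of
$$e^{-cz}=p+z\Big(a+\frac{\theta p}{1-p}\Big),\tag{2}$$
with $z=\infty$ if $a=\theta=c=0$. With the convention $0\cdot\infty=0$, define
$$\Phi_c(a,\theta)=\int_0^1\ln z(p)\,dp,\qquad L(k,\sigma,c)=\inf_{a,\theta\ge0}\big[\Phi_c(a,\theta)+ak+\theta\sigma\big].$$
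The *effective number of users* is
$$N(K,s,m)=\exp L(K,s,1/m).$$

**Theorem 2.** *Assume (A1) and (A2), with $F$ fixed. As $\min(K,s,m)\to\infty$, with $s=\infty$ and $m=\infty$ allowed,*
$$G(K,s,\beta)=U(N)+(\gamma+o(1))\,\alpha(N),\qquad N=N(K,s,m).$$
*Equivalently, for each $\varepsilon\in(0,1)$ we eventually have $M((1-\varepsilon)N)\le G\le M((1+\varepsilon)N)$. For exponential rates, $G=\ln N+\gamma+o(1)$.*

To prove the theorem, put $n=\lfloor\min(K,s,m)\rfloor$. It suffices to treat subsequences along which
$$K/n\to k\in[1,\infty],\qquad s/n\to\sigma\in[1,\infty],\qquad n/m\to c\in[0,1].$$
Here $(k,\sigma,c)\ne(\infty,\infty,0)$. Write $u_n=U(n)$, $\alpha_n=\alpha(n)$ and $\bar y=\ln(1/c)\in[0,\infty]$. Rescale the rates and the reward of a slot as
$$\xi=\frac{X-u_n}{\alpha_n},\qquad \rho=\frac{(1-J\beta)X_*-u_n}{\alpha_n}.$$
We need two supporting lemmas.

**Lemma 1.** *Along such a subsequence:*

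*(a) $n\Pr\{\xi>y\}\to e^{-y}$ and $n\mathbb E(\xi-y)^+\to e^{-y}$. For large $n$, $n\Pr\{\xi>y\}\le128y^{-3}$ for all $y\ge4$.*

*(b) $u_n/\alpha_n\to\infty$ and $u_n/\alpha_n=n^{o(1)}$.*

*(c) For $x>0$, the maximum of $\lfloor xn\rfloor$ copies of $\xi$ is uniformly integrable, and its mean tends to $\ln x+\gamma$.*

*(d) $\frac1j\sum_{i\le j}M(i)\ge M(j)-2\alpha(j)$ for large $j$.*

*(e) $n\beta u_n/\alpha_n\to c$ and $n\beta\to0$.*

*Proof.* See Appendix A.

**Lemma 2.** *$L(\lambda k,\lambda\sigma,c/\lambda)=L(k,\sigma,c)+\ln\lambda$ for $\lambda>0$. On $(0,\infty]^2\times[0,\infty)$ with the point $(\infty,\infty,0)$ removed, $L$ is finite and continuous, and the infimum is attained.*

*Proof.* See Appendix B.

By Lemma 2, $N/n\to e^{L(k,\sigma,c)}$. In view of (A2) and Lemma 1(c), both forms of Theorem 2 reduce to
$$\frac{G-u_n}{\alpha_n}\longrightarrow\gamma+L(k,\sigma,c).\tag{3}$$

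### B. Bonus Profiles

The scheme and the converse both give a bonus to users who have waited long. The bonuses come from the following construction.

A *profile* is the graph of a nondecreasing function $f:[0,1)\to(0,\infty)$, with its jumps filled by vertical segments, traversed from $p=0$. We use only step functions with finitely many steps, and the functions $f(p)=a+\theta p/(1-p)$ with $a>0$ and $\theta\ge0$.

Along this curve define $z$, $\eta$, a measure $\mu$, a bonus $b$ starting at $0$, and $W$ by
$$e^{-cz}=p+zf,\quad \eta=f+ce^{-cz},\quad d\mu=\frac{dp}{\eta},\quad db=\frac{df}{\eta},\quad W=ze^b.\tag{4}$$
Informally, $n\,d\mu$ users hold the bonus $b$ and together receive a fraction $dp$ of the slots.

Differentiating the first equation gives $\eta\,dz=-dp-z\,df$. Therefore
$$dW=-e^b\,d\mu,\qquad d\ln W=-\frac{dp}{z\eta},\qquad z\eta=(1+cz)e^{-cz}-p\le1-p.\tag{5}$$
Let $z_0$ be the initial value of $z$. By (5), $W\le z_0(1-p)$. So $W$ is the integral of $e^b\,d\mu$ over the remainder of the curve.

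We also have
$$\frac{1-p}{f+c}\le z\le\frac{1-p}{f}\tag{6}$$
and $0\le b\le\ln(z_0/z)$. Thus $\ln z$ and $b$ are integrable in $p$. Define
$$\Lambda(y)=e^{-y}\int e^b\,\mathbf 1\{b+\bar y>y\}\,d\mu,\qquad H=e^{-\Lambda},\qquad \psi(x)=\int_{-\infty}^{x+\bar y}H(y)e^{x-y}\,dy.$$
Directly from the definition,
$$\psi(x-\delta)\le e^{-\delta}\psi(x)\qquad(\delta\ge0).\tag{7}$$

**Lemma 3.** *Along the profile, $\psi(b)=f$. The distribution function $(1+\Lambda)H$ has mean*
$$C=\gamma+\int_0^1(\ln z+b)\,dp.$$

*Proof.* For $y<\bar y$ we have $\Lambda(y)=z_0e^{-y}$. Hence $\psi(0)=e^{-cz_0}/z_0=f(0)$.

Next, $\psi'(x)=\psi(x)+cH(x+\bar y)$ almost everywhere, where the last term is absent if $c=0$. If $c>0$, then wherever $f$ is strictly increasing we have $\Lambda(b+\bar y)=ce^{-b}W=cz$. In both cases
$$d(\psi(b)-f)=(\psi(b)-f)\,db.$$
This also holds where $f$ is constant, since both sides vanish there. So $\psi(b)=f$ throughout.

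Let $\Gamma$ have density $xe^{-x}$ on $(0,\infty)$. Then $Y=\inf\{y:\Lambda(y)\le\Gamma\}$ has distribution function $(1+\Lambda)H$. If $\Gamma\ge cz_0$, then $Y=\ln z_0-\ln\Gamma$. Otherwise exactly one point of the curve has $cz=\Gamma$, and at that point $Y=b+\bar y=\ln W-\ln\Gamma$.

Now $\mathbb E\ln\Gamma=1-\gamma$, and $\Pr\{\Gamma<cz\}=1-p-z\eta$ by (5). Using (5) again and then Fubini's theorem,
$$\begin{aligned}C&=\gamma-1+\ln z_0+\int(1-p-z\eta)\,d\ln W\\&=\gamma+\ln z_0+\int(1-p)\,d\ln W=\gamma+\int_0^1\ln W\,dp.\qquad∎\end{aligned}$$

### C. The Algorithm

Fix $\varepsilon\in(0,1)$ and a step profile with values $f_1<\dots<f_I$ on the intervals $[p_{l-1},p_l)$, where $p_0=0$ and $p_I=1$. Let $b_l$ and $\mu_l$ be the bonus and the $\mu$-mass of step $l$. Suppose that $\varepsilon^2+\sum_l\mu_l<k$.

The first $n_0=\lfloor\varepsilon^2n\rfloor$ positions of the queue form the *head*. They are followed by groups $I,I-1,\dots,1$, where group $l$ consists of $\lfloor\mu_ln\rfloor$ positions. Users behind group 1 are not probed. The *score* of a user in group $l$ is $\xi+b_l$.

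In a *search slot*, the groups are probed in queue order. Probing ends when the groups are exhausted, or when the next user is in group $l$ and the best score so far is at least $b_l+\bar y$. The user with the best score is served. This is feasible because $J=O(n)$ and $n\beta\to0$. Let $\pi_l$ be the probability that a search slot serves group $l$.

> **Algorithm 2.** Let $B=\lfloor\sqrt n\rfloor$. Choose integer quotas $B_l$ with sum $B$ and $|B_l-\pi_lB|\le1$. Repeat the following frame.
> 1. Run search slots until some group has met its quota.
> 2. Fill the remaining quotas by probing and serving one user per slot.
> 3. Run $\lceil\varepsilon B\rceil$ head slots. A head slot probes the first $j$ positions and serves the best of them. Over successive head slots, continuing across frames, $j$ cycles through $n_0,n_0-1,\dots,1$.

**Lemma 4.** *In a search slot, $\pi_l\to p_l-p_{l-1}$ and*
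$$\mathbb E\rho\to V:=\gamma+\int_0^1\ln z\,dp+\int f\,d\mu.$$

*Proof.* Call $\min(\xi,\bar y)+b_l$ the capped score. Let $Y_l$ be its maximum over all members of group $l$, probed or not.

By the stopping rule, only the last probed user can have $\xi\ge\bar y$, and in that case it is served. No unprobed user has a larger capped score than the served user. Hence the served user has the largest capped score, and
$$\xi_*+b_*=\max_lY_l+\sum_{i\text{ probed}}(\xi_i-\bar y)^+.\tag{8}$$

The $Y_l$ are independent. By Lemma 1(a), the limit law of $Y_l$ has distribution function $\exp(-\mu_le^{b_l-y})$ for $y<b_l+\bar y$, and $1$ from there on. The product of these functions is $H$. Their atoms are at distinct points, so ties have limiting probability zero.

The limit of $\pi_l$ is therefore $\mu_l\psi(b_l)=\mu_lf_l$ plus the jump of $H$ at $b_l+\bar y$, which is zero if $c=0$. Let $z'$ and $z''$ be the values of $z$ at the start and end of step $l$. Then $z'-z''=\mu_l$, and by (4) the jump is
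$$e^{-cz''}-e^{-cz'}=p_l-p_{l-1}-\mu_lf_l.$$
This proves the first claim and shows that $\mathbb Eb_*\to\int b\,dp$.

We have $\rho=\xi_*-J\beta u_n/\alpha_n-J\beta\xi_*$. The sum in (8) has mean $\mathbb EJ\cdot\mathbb E(\xi-\bar y)^+$. By Lemma 1(a),(e), this differs from $\mathbb EJ\cdot\beta u_n/\alpha_n$ by $o(1)$. Also $\mathbb E|\xi_*|$ is bounded and $J\beta\to0$ uniformly.

Finally, by uniform integrability and Lemma 3,
$$\mathbb E\max_lY_l\to\int y\,dH=C+\int\Lambda H\,dy=C+\int\psi(b)\,d\mu=C+\int f\,d\mu.$$
Subtracting $\int b\,dp$ gives $V$. ∎

*Proof of achievability in (3).* We bound the reward and the slack of Algorithm 2, and then choose the profile.

**Reward.** Search slots have i.i.d. outcomes. In an infinite sequence of them, the time at which group $l$ meets its quota has mean $B+O(1)$ and variance $O(B)$. So step 2 takes $O(\sqrt B)$ slots per frame in expectation.

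Each slot of step 2 has $\rho\ge-u_n/\alpha_n=-n^{o(1)}$, so these slots cost $o(B)$ per frame. By Wald's identity, step 1 earns $(V+o(1))B$.

By Lemma 1(c)–(e), the mean of $\rho$ over a cycle of head slots is at least $2\ln\varepsilon-3$ for large $n$. The long-run mean of $\rho$ is thus at least
$$\frac{V+\varepsilon(2\ln\varepsilon-3)}{1+\varepsilon}-o(1).\tag{9}$$

**Slack.** A user behind the groups advances in every slot. A frame has $(1+\varepsilon+o(1))B$ slots, and $(1+\varepsilon-p_l+o(1))B$ of them serve positions ahead of group $l$. These counts are deterministic. A user therefore stays in group $l$ for at most
$$n\mu_l\Big(1+\frac{p_l}{1+\varepsilon-p_l}\Big)+o(n)$$
slots.

Each cycle of head slots serves exactly the users who were in the head when it began. So a user in the head is served within $2n_0$ head slots, which take at most $4\varepsilon n+o(n)$ slots. Adding these times, the slack is at most
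$$n\Big(\sum_l\frac{\mu_lp_l}{1+\varepsilon-p_l}+4\varepsilon+o(1)\Big).\tag{10}$$

**Choice of profile.** For $f=a+\theta p/(1-p)$ with $a,\theta>0$, the identity $\partial\ln z/\partial f=-1/\eta$ gives
$$-\partial_a\Phi_c=\int d\mu,\qquad-\partial_\theta\Phi_c=\int\frac{p}{1-p}\,d\mu.\tag{11}$$
Take $0<k'<k$, $0<\sigma'<\sigma$ and $\delta>0$. Minimize $\Phi_c+ak'+\theta\sigma'$ over $a,\theta\ge\delta$. A minimizer exists by (18) in Appendix B.

At the minimizer, the two integrals in (11) are at most $k'$ and $\sigma'$. Each bound is an equality unless the corresponding variable equals $\delta$. For this profile, therefore,
$$\Phi_c+\int f\,d\mu\ge L(k',\sigma',c)-\delta(k'+\sigma').$$

Choose $\varepsilon$ with $k'+\varepsilon^2<k$ and $\sigma'+4\varepsilon<\sigma$. Approximate $f$ by the step profile with $p_l=l/I$ and $f_l=f(p_{l-1})$. As $I\to\infty$, dominated convergence shows that $V$ and $\sum_l\mu_l$ tend to their values for $f$. Likewise, the sum in (10) tends to $\int p(1+\varepsilon-p)^{-1}d\mu\le\sigma'$.

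For large fixed $I$ and all large $n$, the groups thus fit in the queue and the slack is at most $s$. In (9), let $n\to\infty$, $I\to\infty$, $\varepsilon\to0$ and $\delta\to0$, in this order. Then let $(k',\sigma')\to(k,\sigma)$ and apply Lemma 2. The lower limit in (3) is at least $\gamma+L(k,\sigma,c)$. ∎

### D. On the Optimality of Algorithm 2

We first bound the reward of one slot by a sum over users. The bound holds in every state, so the scheme need not have a steady state.

**Lemma 5.** *Fix a profile and real numbers $y_0,\bar b$. There are a constant $C(y_0)$ and functions $\psi_n$ with the following property. If the users are assigned bonuses $b_i\le\bar b$ at the start of a slot, then for large $n$ every scheme satisfies*
$$\mathbb E[\rho+b_*\mid\text{past}]\le C(y_0)+\frac1n\sum_{i=1}^K\psi_n(b_i).$$
*Here $C(y_0)\to C$ as $y_0\to-\infty$, and $(\psi_n-\psi)^+\to0$ uniformly on compact sets. Moreover, $\psi_n(x)\le128(y_0-x)^{-2}$ for $x\le y_0-4$ and large $n$.*

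*Proof.* Put $\ell=y_0-\bar b$ and $w=u_n+\alpha_n\ell$, which is positive for large $n$. Since $J\beta\le1$, we have $(1-J\beta)X_*\le\max(X_*,w)-J\beta w$. Thus
$$\rho\le\max(\xi_*,\ell)-Jc_n/n,\qquad c_n=n\beta w/\alpha_n\to c.$$

Define $\bar y_n$ by $n\mathbb E(\xi-\bar y_n)^+=c_n$, with $\bar y_n=\infty$ if $c_n=0$. Then $\bar y_n\to\bar y$. Let
$$Z=\max\Big\{y_0,\ \max_i\big[\min(\xi_i,\bar y_n)+b_i\big]\Big\}.$$
Since the served user has been probed,
$$\max(\xi_*,\ell)+b_*\le Z+\sum_{i\text{ probed}}(\xi_i-\bar y_n)^+.$$
Whether user $i$ is probed is independent of $\xi_i$. So the last sum has mean $\mathbb EJ\cdot c_n/n$, and
$$\mathbb E[\rho+b_*]\le\mathbb EZ.\tag{12}$$

For $y\ge y_0$, put $q_i(y)=\Pr\{\xi>y-b_i\}\mathbf 1\{y<b_i+\bar y_n\}$. Then $q_i(y)\le\delta_n:=\Pr\{\xi>\ell\}\to0$. With $x=\sum_iq_i(y)/(1-\delta_n)$, the tangent to $1-e^{-x}$ at $\Lambda(y)$ gives
$$\Pr\{Z>y\}\le1-e^{-x}\le1-(1+\Lambda(y))H(y)+H(y)\,x.$$

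Integrating over $y\ge y_0$ proves the inequality, with
$$C(y_0)=y_0+\int_{y_0}^\infty\big[1-(1+\Lambda)H\big]dy,$$
$$\psi_n(x)=\frac n{1-\delta_n}\int_{y_0}^\infty H(y)\Pr\{\xi>y-x\}\mathbf 1\{y<x+\bar y_n\}\,dy.$$

Lemma 3 gives $C(y_0)\to C$. Lemma 1(a) gives the tail bound on $\psi_n$. It also shows that $\psi_n$ converges pointwise to a continuous function that is at most $\psi$. The convergence is locally uniform because each $\psi_n$ is monotone. ∎

Next we choose the bonus as a function of the time left until the deadline. It is designed so that the terms of Lemma 5, summed over a waiting period, have a simple bound in terms of the length of that period.

**Lemma 6.** *Take the profile $f=a+\theta p/(1-p)$ with $a,\theta>0$, and put*
$$t_0=\int_0^1\frac{dp}{(1-p)\eta},\qquad t_1=t_0+1/\theta.$$
*For each $\delta>0$ there is a continuous nonincreasing function $\tilde b:[0,\infty)\to\mathbb R$, eventually linear with slope $-\theta$, such that for all $t,x\ge0$,*
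$$\int_t^{t+x}\psi(\tilde b(t'))\,dt'-\tilde b(t)\le a\min(x,t_1)+\theta(t-t_0)+\delta.\tag{13}$$
*Moreover, $\int_0^1b\,dp=\theta t_0$, and $at_1\to0$ as $a\to0$ with $\theta$ fixed.*

*Proof.* Since $(1-p)\eta\ge a(1-p)+\theta p$, the number $t_0$ is finite, and $at_0\to0$ by dominated convergence. Also $\int b\,dp=\int(1-p)\,db=\theta t_0$.

Parametrize the profile by $t=\int_p^1dp'/((1-p')\eta)\in(0,t_0]$. Then
$$\frac{db}{dt}=-\frac{\theta}{1-p}=-(\theta+f-a).$$
Extend $b$ by $b(t)=\theta(t_0-t)$ for $t>t_0$, and put $h(t)=\psi(b(t))$.

By Lemma 3, $h=f\ge a$ on $(0,t_0]$. By (7), $h(t)\le ae^{-\theta(t-t_0)}$ for $t>t_0$. Hence for all $t>0$,
$$b(t)=\theta(t_0-t)+Q(t),\qquad Q(t)=\int_t^\infty(h-a)^+.\tag{14}$$

As $p\to1$ we have $(1-p)\eta\to\theta$. Therefore $th(t)\to1$ and $Q(t)\to\infty$ as $t\to0$. Choose $t_*\in(0,t_0)$ so small that
$$\theta t_*+t_*h(t_*)\le(1-e^{-\delta})Q(t_*),\tag{15}$$
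and set $\tilde b(t)=b(\max(t,t_*))-\delta$. By (7), $\psi(\tilde b(t))\le e^{-\delta}h(\max(t,t_*))$.

Split the integrand in (13) as $\min(\psi,a)+(\psi-a)^+$. The first part contributes at most $a\min(x,t_1)$. For the second part there are two cases.

- If $t\ge t_*$, it contributes at most $Q(t)$, and (13) follows from (14).
- If $t<t_*$, it contributes at most $t_*h(t_*)+e^{-\delta}Q(t_*)$. Also $-\tilde b(t)=\delta+\theta(t_*-t_0)-Q(t_*)$. So (13) follows from (15). ∎

*Proof of the converse in (3).* Suppose first that $\sigma<\infty$. Fix $a,\theta,\delta>0$ and $y_0$. Consider any scheme with slack $s$, and put $D=K+s$.

After the first $D$ slots, each user was last served $j$ slots ago for some $1\le j\le D$. Give it the bonus $\tilde b((D-j)/n)$. Different users have different values of $j$. So replacing $\psi_n$ by $\psi$ in Lemma 5 costs at most
$$e_n=\frac1n\sum_{i\ge0}(\psi_n-\psi)^+\big(\tilde b(i/n)\big).$$
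For fixed large $T$, the terms with $i\le Tn$ contribute $o(1)$. The others contribute $O(1/T)$ by the tail bound on $\psi_n$. Thus $e_n\to0$, however large $K$ is.

Sum the resulting inequality over the slots. Group the terms $\frac1n\sum_i\psi(b_i)-b_*$ by the waiting periods of the individual users. A complete period of length $g$ contributes
$$\frac1n\sum_{j=1}^g\psi\Big(\tilde b\Big(\frac{D-j}n\Big)\Big)-\tilde b\Big(\frac{D-g}n\Big).$$
By monotonicity and (13), this is at most
$$a\min\Big(\frac gn,t_1\Big)+\theta\Big(\frac{D-g}n-t_0\Big)+\delta+\frac{\psi(\tilde b(0))}n.$$

Exactly one period ends in each slot, and the periods of each user partition time. The average value of $g$ therefore tends to $K$, uniformly over sample paths. Incomplete periods contribute an amount that is bounded independently of the horizon. Hence
$$\limsup\frac{G-u_n}{\alpha_n}\le C(y_0)+a\min(k,t_1)+\theta(\sigma-t_0)+\delta.$$

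Let $\delta\to0$ and $y_0\to-\infty$. By Lemmas 3 and 6,
$$\limsup\frac{G-u_n}{\alpha_n}\le\gamma+\Phi_c(a,\theta)+a\min(k,t_1)+\theta\sigma.\tag{16}$$

Let $(a^\circ,\theta^\circ)$ attain $L(k,\sigma,c)$. Note that $\Phi_c$ is nonincreasing in both variables. If $k<\infty$, let $(a,\theta)\downarrow(a^\circ,\theta^\circ)$ in (16). If $k=\infty$, then $a^\circ=0$. In that case first let $a\to0$, so that $at_1\to0$, and then let $\theta\downarrow\theta^\circ$. Both cases give the bound $\gamma+L(k,\sigma,c)$.

Now suppose that $\sigma=\infty$, so that $\theta^\circ=0$. Set all bonuses to zero. If $k<\infty$, Lemma 5 with the constant profile $f=a$ gives the bound $\gamma+\Phi_c(a,0)+ak$, and we let $a\downarrow a^\circ$.

If $k=\infty$, then $c>0$, and (12) with $y_0<\bar y$ gives the bound $\bar y$. This equals $\gamma+\Phi_c(0,0)$, because $z=c^{-1}\ln(1/p)$ when $a=\theta=0$. This completes the proof of (3) and of Theorem 2. ∎

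## V. Evaluation and Comparison

### A. The Slack Needed to Keep the Gain

Under (A1) and (A2), the unconstrained scheme of [1] has effective number $N(K,\infty,m)$. The first corollary shows how much slack any scheme needs in order to match it.

**Corollary 1.** *As $\min(K,s,m)\to\infty$, we have $N(K,s,m)/N(K,\infty,m)\to1$ if and only if $s/\min(K,m)\to\infty$.*

*Proof.* Pass to subsequences as before. If $\sigma=\infty$, the ratio tends to 1 by Lemma 2. Suppose that $\sigma<\infty$.

If $k=\infty$ and $c=0$, the ratio tends to 0. Indeed, $N(K,s,m)=O(n)$, while $N(K,\infty,m)\ge\min(K,m)N(1,\infty,1)$.

Otherwise let $(a,0)$ attain $L(k,\infty,c)$. As $\theta\to0$,
$$-\partial_\theta\Phi_c(a,\theta)\ge\int_0^1\frac{p\,dp}{(a+c)(1-p)+\theta p}\to\infty.$$
A small $\theta>0$ therefore shows that $L(k,\sigma,c)<L(k,\infty,c)$. ∎

For a large population the loss can be stated more precisely.

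**Corollary 2.** *Assume (A1) and (A2). Let $m\to\infty$, $K/m\to\infty$ and $s/m\to\sigma\in(0,\infty)$. Then*
$$N(K,s,m)\sim m\,e^{-\gamma-\Delta(\sigma)},\qquad G(K,\infty,\beta)-G(K,s,\beta)=(\Delta(\sigma)+o(1))\,\alpha(m),$$
*where $\Delta(\sigma)=-\gamma-L(\infty,\sigma,1)$ satisfies*
$$0<e^{-\sigma}-\big(\sigma+\tfrac12\big)e^{-2\sigma}\le\Delta(\sigma)\le-\ln(1-e^{-\sigma}).$$

*Proof.* The first two statements follow from Theorem 2, Lemma 2 and $\Phi_1(0,0)=-\gamma$.

For $a=0$ and $c=1$, equation (2) gives $(1-p)\eta=p[1-p+\theta(1+z)]$. Hence
$$\Delta(\sigma)=\max_{\theta'\ge0}\int_0^{\theta'}(S(\theta)-\sigma)\,d\theta,\qquad S(\theta)=-\partial_\theta\Phi_1(0,\theta)=\int_0^1\frac{dp}{1-p+\theta(1+z)}.\tag{17}$$

Since $z\ge0$, we have $S(\theta)\le\ln(1+1/\theta)$. This gives
$$\Delta(\sigma)\le\int_0^\infty\big(\ln(1+1/\theta)-\sigma\big)^+d\theta=-\ln(1-e^{-\sigma}).$$

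In the other direction, $z\le\ln(1/p)$, so $1+z\le1/p$. With $w=\sqrt{1+4\theta}$ and $\theta\le1$,
$$S(\theta)\ge\int_0^1\frac{p\,dp}{p(1-p)+\theta}=\frac1w\ln\frac{(w+1)^2}{4\theta}\ge(1-2\theta)\ln\frac1\theta.$$
Taking $\theta'=e^{-\sigma}$ in (17) gives the lower bound. It is positive because $(\sigma+\frac12)e^{-\sigma}\le e^{-1/2}$. ∎

For example, in this limit every scheme with $s=3m$ loses at least 4% of the effective number of users, and Algorithm 2 can be tuned to lose at most 5%. The corresponding loss in gain is of second order, since $\alpha(m)/U(m)\to0$. For exponential rates it is an additive constant.

### B. Comparison with Other Schemes

*The setting simulated in [1].* Take exponential rates and $\beta=0.1$. Then $m\ln m=8$, so $m<5$. By Theorem 1, Algorithm 1 with $s=21$ serves every user in every $K+21$ slots and keeps more than 99% of the optimal gain, for every $K$.

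*Small slack.* For $a=c=0$ we have $z=(1-p)^2/(\theta p)$ and $\Phi_0(0,\theta)=-1-\ln\theta$. Hence $N\sim s$ when $s/\min(K,m)\to0$, so each slot of slack is worth one user. This parallels the growth rate $s+1$ of the number of periodic juggling patterns with $s$ balls [11]. Here the balls are the $s$ upcoming slots that are no user's deadline.

*Opportunistic round robin.* This scheme serves each user once per round of $K$ slots, always choosing the best user not yet served. Its slack is $K-1$. With free probes and exponential rates, its gain is $\frac1K\sum_{j\le K}M(j)=\ln K+\gamma-1+o(1)$.

For $c=0$, Jensen's inequality gives $\Phi_0(a,\theta)\ge-2-\ln\frac{a+\theta}2$, with equality when $a=\theta$. Hence $N(K,K,\infty)=2K/e$. At the same worst-case delay, the optimal scheme asymptotically has twice the effective number of users.

## VI. Conclusion

Under homogeneous fading, the long-run fairness of [1] can be strengthened to a hard deadline, with a loss that decays exponentially in the slack, uniformly in the number of users. For distributions in the Gumbel domain we have found the exact asymptotic cost of this strengthening. In particular, no scheme keeps the full effective number of users unless its slack is large compared with $\min(K,m)$.

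Theorem 2 gives no rate of convergence, and we do not claim that Theorem 1 is tight for fixed $\beta$. The exact cost for fixed $\beta$, and the case of users with different fading laws, remain open.

## Appendix A: Proof of Lemma 1

We use the following standard consequences of (A2) [12, Secs. 1.1–1.2 and App. B]:

- $n\Pr\{\xi>y\}\to e^{-y}$ for every $y$;
- $U$ and $\alpha$ are slowly varying;
- $\alpha/U\to0$.

These give (b) and the first part of (a).

For large $n$ and all $t\ge n$, we have $U(2t)-U(t)\le\alpha(t)$ and $\alpha(2t)\le2^{1/3}\alpha(t)$. Summing gives $U(2^jn)-u_n\le4\cdot2^{j/3}\alpha_n$. Hence $n\Pr\{\xi>4\cdot2^{j/3}\}\le2^{-j}$ for all $j\ge0$, which gives the tail bound in (a). The limit of $n\mathbb E(\xi-y)^+$ follows by dominated convergence.

For a nonnegative variable in the Gumbel domain, all moments of the normalized maximum converge to those of the Gumbel law [13]. Together with (A2), this gives (c).

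For (d), summation by parts gives
$$M(j)-\frac1j\sum_{i\le j}M(i)=\frac1j\sum_{i<j}i\,[M(i+1)-M(i)].$$
The sequence $M(i)$ is concave. So by (c),
$$i\,[M(i+1)-M(i)]\le2\,[M(i+1)-M(\lceil i/2\rceil)]=(2\ln2+o(1))\,\alpha(i).$$
Karamata's theorem gives $\sum_{i<j}\alpha(i)\sim j\alpha(j)$. Since $2\ln2<2$, (d) follows.

Part (e) is trivial for $\beta=0$. Otherwise put $y_n=(v-u_n)/\alpha_n$. Since $n\Pr\{\xi>y_n\}=n/m\to c$, we have $y_n\to\bar y$. If $c>0$, then $v/u_n\to1$ by (b). If $c=0$, then $v\ge u_n$ eventually. By (1) and (a),
$$\frac{n\beta v}{(1-2\beta)\alpha_n}=n\mathbb E(\xi-y_n)^+\to c.$$
Together with (b), this gives first $n\beta\to0$ and then $n\beta u_n/\alpha_n\to c$. ∎

## Appendix B: Proof of Lemma 2

Dividing $a,\theta,c$ by $\lambda$ multiplies $z$ by $\lambda$. This proves the scaling identity.

As in (6), $z\ge(1-p)^2/(a+\theta+c)$. Therefore
$$\Phi_c(a,\theta)\ge-2-\ln(a+\theta+c),\tag{18}$$
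and $L>-\infty$. To see that $L<\infty$, take $(a,\theta)=(1,0)$ if $k<\infty$, take $(0,1)$ if $\sigma<\infty$, and take $(0,0)$ if $c>0$.

Let $(k_j,\sigma_j,c_j)\to(k,\sigma,c)$. The function $L$ is nondecreasing in $k$ and $\sigma$, and nonincreasing in $c$. For any $\lambda>1$, we eventually have $k_j\le\lambda k$, $\sigma_j\le\lambda\sigma$ and $c_j\ge c/\lambda$. The scaling identity then gives $\limsup L(k_j,\sigma_j,c_j)\le L(k,\sigma,c)$.

For the other direction, choose $(a_j,\theta_j)$ within $1/j$ of the infimum. These points are bounded by (18). Along any convergent subsequence the roots of (2) converge pointwise. Fatou's lemma then gives $\liminf L(k_j,\sigma_j,c_j)\ge L(k,\sigma,c)$. Applied to a constant sequence, the same argument shows that the infimum is attained. ∎
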